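# THE LIMITS OF GLOBAL CONTINUATION FOR DISTANCE GEOMETRY PROBLEMS WITH FEW LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how many lower bounds a distance geometry problem in $\mathbb R^3$ can have before Gaussian continuation, applied to the penalty function of Moré and Wu, can fail. With at most three nonzero lower bounds and any number of upper bounds, every local minimizer is global at every level of smoothing. With four, there are solvable problems on which continuation with the exact transform and sufficiently small steps misses the bounds by a fixed relative error from every starting point. For exponentially small steps, deciding whether it succeeds is PSPACE-hard. We also construct problems with $m$ atoms and $m-4$ lower bounds whose penalty function has no nonglobal local minimizer, while every sufficiently slight smoothing has at least $2^{m-7}-1$.

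## 1 Introduction

NMR experiments give bounds on some of the interatomic distances in a molecule. The bounded distance geometry problem asks for positions $x_1,\ldots,x_m\in\mathbb R^3$ with

$$l_{i,j}\le\|x_i-x_j\|\le u_{i,j},\qquad (i,j)\in\mathcal S. \tag{1.1}$$

We allow $l_{i,j}=0$, and we count only the positive $l_{i,j}$ as lower bounds. A configuration is *$\varepsilon$-optimal* if it satisfies (1.1) with the bounds $(1-\varepsilon)l_{i,j}$ and $(1+\varepsilon)u_{i,j}$.

Moré and Wu [14], extending their work on exact distances [15], attack (1.1) through the function

$$f(x)=\sum_{(i,j)\in\mathcal S}h_{i,j}(x_i-x_j),\qquad h_{i,j}(z)=\Big(1-\frac{\|z\|^2}{l_{i,j}^2}\Big)_+^2+\Big(\frac{\|z\|^2}{u_{i,j}^2}-1\Big)_+^2. \tag{1.2}$$

We omit the first term when $l_{i,j}=0$. The Gaussian transform of $f$ is its convolution with the density proportional to $\exp(-\|x\|^2/\lambda^2)$. If $Z$ is a standard normal vector in $\mathbb R^3$, the transform is

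$$\langle f\rangle_\lambda(x)=\sum_{(i,j)\in\mathcal S}\mathbb E\,h_{i,j}(x_i-x_j+\lambda Z).$$

Their algorithm GMIN follows local minimizers along a schedule $\lambda_0>\cdots>\lambda_p=0$. We define a *run* as a sequence $x^0,\ldots,x^p$ in which each $x^k$ is a local minimizer of $\langle f\rangle_{\lambda_k}$ and, for $k\ge1$, is joined to $x^{k-1}$ by a path on which $\langle f\rangle_{\lambda_k}\le\langle f\rangle_{\lambda_k}(x^{k-1})$. The starting point and the descent paths are arbitrary. Runs always exist, since one may minimize over the component of the level set that contains $x^{k-1}$.

The method rests on the expectation that smoothing removes local minimizers, and the experiments in [14] found it considerably more reliable than multistart. We ask how far this evidence can be strengthened to a guarantee. Upper bounds contribute convex terms to (1.2), so the natural parameter is the number of lower bounds.

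We show that continuation always succeeds on solvable problems with at most three lower bounds, where plain local minimization already suffices. With four lower bounds there are solvable problems on which every run with $\lambda_0\ge1$ and steps at most $2^{-m^4}$ fails. Moreover, it is PSPACE-hard to distinguish these problems from those on which every such run succeeds.

Earlier hardness results concern problem (1.1) itself. Saxe [16] proved NP-hardness of exact and approximate embedding (see also Kupperschmitt and Liberti [11]), and Moré and Wu [14] treated small additive errors on the line. Our problems come with explicit solutions, and the difficulty lies entirely in the method.

For the unsmoothed function with complete exact data, nonglobal local minimizers were found by Song et al. [17] and by Criscitiello, McRae, Rebjock, and Boumal [5]. Yan and Zhao [18] showed that one extra dimension removes them. Conditional guarantees for Gaussian and related continuation methods are due to Mobahi and Fisher [13] and to Hazan, Levy, and Shalev-Shwartz [8]. It is known that Gaussian smoothing can create extrema in images and mixtures [12, 6].

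The closest complexity result is that of Goldberg, Papadimitriou, and Savani [7], who proved PSPACE-completeness of homotopy methods for fixed points and games. Hopcroft, Joseph, and Whitesides [9] proved that reachability for linkages is PSPACE-hard. In our setting the homotopy is fixed by the Gaussian kernel, the terms carry no adjustable weights, and all but four terms are convex. We use the encoding of computations by permutations due to Barrington [1] and Cai and Furst [3].

Section 2 treats three lower bounds. Section 3 shows that, after smoothing, constraints that are far from violated can dictate the shape of the molecule, and it gives the example with exponentially many new minimizers. Section 4 uses such constraints to evaluate circuits, and Section 5 proves the main theorem. All results concern the exact transform and exact local minimizers. The negative results make no claim about coarse schedules, typical protein data, or the Gauss–Hermite approximation used for computation in [14].

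## 2 Three Lower Bounds

Each term of (1.2) is a convex function of a squared distance. We first check that smoothing preserves this property.

**Lemma 2.1** *For $\lambda\ge0$ we have $\mathbb E\,h_{i,j}(z+\lambda Z)=g(\|z\|^2)$, where $g$ is convex and $C^1$ on $[0,\infty)$. If $l_{i,j}=0$, then $g$ is nondecreasing.*

*Proof.* The claim is clear for $\lambda=0$; call that function $g_0$. For $\lambda>0$, the Poisson representation of the noncentral chi-square distribution gives

$$g(q)=\sum_{k\ge0}e^{-t}\frac{t^k}{k!}\,c_k,\qquad t=\frac q{2\lambda^2},\qquad c_k=\mathbb E\,g_0(\lambda^2\chi^2_{3+2k}).$$

The variables $\chi^2_{3+2k}$ can be realized with independent, identically distributed, nonnegative increments. Hence $(c_k)$ is convex, and it is nondecreasing if $g_0$ is. Differentiation in $t$ replaces $c_k$ by $c_{k+1}-c_k$, and the result follows. ∎

For a pair $e=(i,j)$ write $x_e=x_i-x_j$. We consider any function

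$$F(x)=\sum_e g_e(\|x_e\|^2) \tag{2.1}$$

in which the $g_e$ are convex and $C^1$, and are nondecreasing except for at most three *exceptional* pairs. Let $W$ be the matrix whose columns are the exceptional vectors $x_e$.

**Lemma 2.2** *Suppose that $W$ has rank three. Let $x^*$ be any configuration, with corresponding matrix $W_*$, and for $0\le t<1$ define*

$$x_i(t)=\big((1-t)W^TW+tW_*^TW_*\big)^{-1/2}\big((1-t)W^Tx_i+tW_*^Tx_i^*\big).$$

*Then $x(0)$ is an orthogonal image of $x$, and $F(x(t))\le(1-t)F(x)+tF(x^*)$. In particular, if $x$ is stationary, then it is a global minimizer.*

*Proof.* The points $z_i=(\sqrt{1-t}\,x_i,\sqrt t\,x_i^*)\in\mathbb R^6$ satisfy $\|z_e\|^2=(1-t)\|x_e\|^2+t\|x_e^*\|^2$. The vector $x_i(t)$ gives orthonormal coordinates for the projection of $z_i$ onto the span of the three exceptional $z_e$. This projection preserves the exceptional distances and increases no other distance. Convexity gives the inequality, and differentiating it at $t=0$ gives the last assertion. ∎

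For singular $W$ we adapt the rank-deficiency argument of low-rank semidefinite programming [2, 10], in the language of stresses [4].

**Theorem 2.3** *Every local minimizer of (2.1) is global. In particular, if (1.1) has at most three lower bounds, then every local minimizer of $\langle f\rangle_\lambda$ is global, for every $\lambda\ge0$.*

*Proof.* Let $x$ be a local minimizer, and put $\omega_e=g_e'(\|x_e\|^2)$. By Lemma 2.2 we may assume that some direction is orthogonal to all exceptional vectors. Let $\zeta_i$ be the coordinate of $x_i$ in this direction. Given $v\in\mathbb R^m$, replace $\zeta_i$ by $(1-t)\zeta_i+t^2v_i$, where $t>0$ is small.

Pairs with $\zeta_e\ne0$ are not exceptional, and they become shorter. Their terms therefore do not increase, and the choice $v=0$ shows that $\omega_e=0$ for these pairs. The remaining terms change by $t^4\sum\omega_ev_e^2+o(t^4)$. Hence $\sum_e\omega_ev_e^2\ge0$ for every $v$.

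Stationarity under dilation gives $\sum_e\omega_e\|x_e\|^2=0$. Thus, for every $x^*$,

$$F(x^*)-F(x)\ge\sum_e\omega_e\big(\|x^*_e\|^2-\|x_e\|^2\big)\ge0.\qquad∎$$

## 3 Slack Constraints

We call a pair with $l=u=\delta$ a *bar* of length $\delta$. If its ends are at distance $r$, its transformed term is

$$\delta^{-4}\big((r^2-\delta^2)^2+10\lambda^2r^2-6\lambda^2\delta^2+15\lambda^4\big). \tag{3.1}$$

This equals $\delta^{-4}(r^2-\delta^2+5\lambda^2)^2$ plus a quantity independent of $r$. A pair with $l=0$ is a *cable* of length $u$. Its transformed term is

$$C_u(r,\lambda)=\mathbb E\big(\|z+\lambda Z\|^2/u^2-1\big)_+^2,\qquad\|z\|=r.$$

This function is convex in $z$, strictly so when $\lambda>0$. By Jensen's inequality it is nondecreasing in $\lambda$.

A *rope* of length $u$ with $K$ links is a path of $K$ cables of length $u/K$, whose inner atoms occur in no other constraint. By convexity and the scale invariance of (1.2), the least energy of a rope with ends at distance $r$ is

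$$K\,C_{u/K}(r/K,\lambda)=K\,C_u(r,K\lambda). \tag{3.2}$$

A rope thus acts as a cable with its own smoothing parameter $K\lambda$.

At a local minimizer every rope attains (3.2), and for $\lambda>0$ it is straight and evenly spaced. We therefore delete the inner atoms and use (3.2) as the term for a rope. A run retains its descent property for this reduced function. Its iterates are local minimizers for $k<p$, and $x^p$ is stationary. We use nothing more.

The next estimate describes the force exerted by a slack rope. Put

$$\Lambda(v)=\exp\big(-v^2/2\sigma^2\big).$$

If $v$ is positive and bounded away from zero, multiplying $\Lambda(v)$ by a fixed power of $\sigma$ changes its argument by only $O(\sigma)$.

**Lemma 3.1** *Fix $c>0$ and let $\sigma\to0$. Uniformly for $1\le u,K\le1/\sigma$ and $0\le r\le u-c$, the function $\Phi(r)=KC_u(r,\sigma)$ satisfies*

$$\Phi(r)=\Lambda(u-r+O(\sigma)).$$

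*The same upper bound holds for $\Phi'(r)$, and the same lower bound holds for $\Phi'(r)$ if $r\ge c$.*

*Proof.* Let $\tau=(u-r)/\sigma$. The integrand defining $C_u$ vanishes unless $\|Z\|>\tau$, and it is at most $(1+\|Z\|)^4$. Hence $C_u=O(\tau^5e^{-\tau^2/2})$.

If the component of $Z$ along $z$ lies in $[\tau+1,\tau+2]$, the integrand is at least $(2\sigma/u)^2$. This event has probability at least $(2\pi)^{-1/2}e^{-(\tau+2)^2/2}$, which proves the estimate for $\Phi$.

Convexity gives $\Phi'(r)\le\Phi(r+\sigma)/\sigma$. For $r\ge c$ it also gives $\Phi'(r)\ge(\Phi(r)-\Phi(r-c))/c\ge\Phi(r)/2c$. ∎

Ropes with different amounts of slack act on widely separated scales. We exploit this by arranging them in a *network* with levels $0,\ldots,N$.

Level 0 has three *frame* bars $a_i^+a_i^-$ of length 2. It also has one or more *pointers*, which are bars of a fixed length $\rho\le1$ from a common *hub* $b$ to a *tip*. It may include one rope between $a_3^+$ and $a_3^-$, called the *spring*, with any number of links.

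Every other rope has $K$ links, and we set $\sigma=K\lambda$. A rope of level $k\ge1$ has length $100k+d$, where the *offset* $d\in[-1,1]$ is zero unless specified. Its *reach* is $r-d$, and $R_k$ denotes the largest reach in level $k$. The levels are as follows.

- Level 1 has the four ropes from $a_2^\pm$ to $a_1^\pm$.
- Level 2 has the eight ropes from $a_3^\pm$ to $a_1^\pm$ and $a_2^\pm$.
- Each level $3\le k<N$ ties one atom, called a *gate*, to at most three *inputs*, which are frame atoms or earlier gates. The gate of level 3 is the hub, with inputs $a_1^\pm$. Later gates are new atoms.
- Level $N$ has ropes from the tips to frame atoms or gates.

Let $G$ be the transformed energy of the levels below $N$, and let $M$ be that of level $N$. Note that $G$ does not depend on the directions of the pointers.

Level 0 is a strongly convex function of the squared bar lengths. We write $2\theta=2\theta(\lambda)$ for the length of the third frame bar at its minimum, so that $0\le\theta\le1$.

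The *ideal position* of a gate with inputs $z_j$ and offsets $d_j$ is the minimizer $z^*$ of $\max_j(\|z-z_j\|-d_j)$. It lies in the convex hull of the inputs. For any $z$, some input of maximal reach at $z^*$ satisfies $(z-z^*)^T(z^*-z_j)\ge0$, since otherwise moving toward $z$ would lower the maximum. For this input,

$$\|z-z^*\|^2\le\|z-z_j\|^2-\|z^*-z_j\|^2. \tag{3.3}$$

Hence $z^*$ is unique, and so it is continuous in the inputs. With zero offsets it is the center of the smallest ball containing the inputs.

We use *frame coordinates*. The hub is the origin, and $e_1,e_2$ are obtained by orthonormalizing $a_1^+-a_1^-$ and $a_2^+-a_2^-$. The sign of $e_3$ is chosen so that $e_3^T(a_3^+-a_3^-)\ge0$.

We assume that $N$, $K$, and the number of ropes are at most $\sigma^{-1/4}$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $\sigma\to0$. A configuration is *accurate* if

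$$G(x)-\min G\le\Lambda(100N-20).$$

**Lemma 3.2** *In an accurate configuration,*

$$a_1^\pm=\pm e_1+o(1),\qquad a_2^\pm=\pm e_2+o(1),\qquad a_3^\pm=\pm\theta e_3+o(1),$$

*and the pointers have length $\rho+o(1)$. Every gate is within $O(\sqrt\sigma)$ of the ideal position determined by its actual inputs. All atoms have norm at most $1+o(1)$.*

*Proof.* Let $G_k$ be the energy of level $k$; we argue by induction on $k<N$. Form $x'$ from $x$ by placing level $k$ ideally without changing $G_0,\ldots,G_{k-1}$. For $k=0$ this means giving the bars their optimal lengths. For $k=1,2$ it means moving the next frame bar rigidly, so that it shares the midpoint of the first and is perpendicular to the earlier ones. Then translate any later frame bars, and all later gates, to that midpoint. The pointers move with the hub.

Every reach in $x'$ is at most 5. Accuracy and Lemma 3.1 therefore give

$$G_k(x)\le G_k(x')+2\Lambda(100k+80).$$

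For $k=0$, strong convexity determines the bar lengths up to $o(1)$. For $k\ge1$, Lemma 3.1 and the monotonicity of $\Phi$ give $R_k(x)\le R_k(x')+O(\sigma)$.

Two bars with ends $z\pm v$ and $z'\pm v'$ satisfy

$$\max\|(z\pm v)-(z'\pm v')\|^2\ge\|z-z'\|^2+\|v\|^2+\|v'\|^2+2|v^Tv'|, \tag{3.4}$$

as one sees by averaging over two opposite choices of signs. For $k=1,2$ this shows that the frame bars are concentric and perpendicular up to $o(1)$.

For a gate, (3.3) gives the error $O(\sqrt\sigma)$. Ideal positions lie in the convex hull of earlier atoms, so the radius of the configuration grows by $O(N\sqrt\sigma)=o(1)$ in total. ∎

A first consequence is that smoothing can create nonglobal minimizers where there were none. Put $\nu=-(1,1,1)/\sqrt3$. If $n$ is a unit vector, then

$$n_i\ge\nu_i\ \ (i=1,2,3)\quad\Longrightarrow\quad n=\nu\ \text{ or }\ \|n-\nu\|\ge2/\sqrt3. \tag{3.5}$$

Indeed, $v=n-\nu$ is nonnegative, and $\|v\|^2=-2\nu^Tv\ge2\|v\|/\sqrt3$.

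**Theorem 3.3** *There is a constant $c>0$ such that, for each $m\ge8$, some solvable problem with $m$ atoms and $m-4$ lower bounds has the following properties. Every local minimizer of $f$ solves (1.1). For $0<\lambda\le cm^{-4}$, the function $\langle f\rangle_\lambda$ has at least $2^{m-7}-1$ nonglobal local minimizers, any two of which differ by more than $1/2$ in some interatomic distance.*

*Proof.* Take the network with $N=4$, $K=1$, no spring, and $m-7$ pointers of length 1. Tie each tip to $a_1^+,a_2^+,a_3^+$.

Let $x$ be a local minimizer of $f$. Form $x'$ by shrinking each overlong bar to its correct length, keeping all bar directions, and translating the hub and the frame midpoints to the origin. At $x'$ all cables are strictly slack.

On the segment from $x$ to $x'$, the terms of the bars that are too short are constant. All other terms are convex and vanish at $x'$, so local minimality forces them to vanish at $x$. Thus $f$ is constant on the segment, and the cables are strictly slack at its interior points. Lengthening a short bar there would lower $f$ arbitrarily close to $x$. Hence no bar is short, and $f(x)=0$.

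Now let $\lambda>0$. The function $R(n)=\max_i\|n-e_i\|$ has its unique global minimum on the unit sphere at $-\nu$. By (3.5), its unique minimizer within distance $1/2$ of $\nu$ is $\nu$.

Assign a target $\nu$ or $-\nu$ to each pointer. Let $U$ be the compact set of configurations in frame coordinates such that

- each $a_i^\pm$ is within $1/10$ of $\pm e_i$;
- each pointer has length in $[1/2,2]$ and direction within $1/2$ of its target.

By Lemma 3.2, $U$ contains a minimizer of $G$. Since $M\le\Lambda(380)$ on $U$, a minimizer $x$ of $G+M$ over $U$ is accurate. Turning one pointer at a time and applying Lemma 3.1, we see that its direction $n$ satisfies $R(n)\le R(\text{target})+o(1)$. Each direction is therefore within $o(1)$ of its target.

It follows that none of the inequalities defining $U$ is tight, and $x$ is a local minimizer. If some target is $\nu$, reversing that pointer lowers the energy, so $x$ is not global. Finally, $\|\nu-e_1\|-\|\nu+e_1\|>0.8$, which separates different choices of targets. ∎

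## 4 Circuits

From now on there is one pointer, with tip $y$, and the network has a spring. As $\lambda$ decreases, the spring will let $\theta$ pass from 0 to 1. In this section we design gates that read $\theta$ and move thirty atoms through a prescribed motion. In the next section these atoms will steer the pointer.

A *gadget* is a fixed finite sequence of gates, which may use the frame and the hub. Its ideal output is obtained by putting these atoms at the positions in Lemma 3.2, with no error, and every gate at its ideal position. By uniform continuity, the output in an accurate configuration is within $o(1)$ of the ideal output. We represent a number $t$ by an atom at $ste_1$, where $s$ is a small power of two.

**Lemma 4.1** *Let $H:[-5,5]^k\to\mathbb R^3$ be continuous and let $\eta>0$. For all sufficiently small $s$ there is a gadget whose ideal output, for $\theta\ge1/2$ and inputs $st_1e_1,\ldots,st_ke_1$, is within $\eta s$ of $sH(t)$. If $H$ takes values on the first axis, so does the ideal output.*

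*Proof.* A gate with two inputs and zero offsets computes their midpoint. A gate with inputs $a_3^+,a_3^-$ and offsets $\mp\frac12,\pm\frac12$ gives $\pm e_3/2$. Repeated midpoints then give every point of norm at most $1/4$ with dyadic coordinates, independently of $\theta$. This includes $se_1$.

Let $i\ne j$. Using coordinates $(e_j,e_i)$, consider the triangle with vertices

$$2^{-13}(19,820),\qquad2^{-13}(19,-820),\qquad2^{-13}(-181,\pm800).$$

Since $19^2+820^2=181^2+800^2$, its circumcenter is the origin, which lies in its interior. If the third vertex moves by a small vector $ve_i$, the center of the smallest enclosing ball remains the circumcenter and moves to $(\mp4v+O(v^2))e_j$. We obtain this vertex as the midpoint of a constant and an input $ste_i$. The output is then $s(\mp2t+O(s))e_j$.

Together with midpoints, this gadget lets us transfer numbers between axes and negate, double, halve, and add them. The outputs lie exactly on the axes, and the represented numbers have error $O(s)$.

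The gate with inputs $st_1e_1$, $st_2e_1$, and $-e_1$, followed by a midpoint with $e_1/2$, computes $\max(t_1,t_2)/4$. We can therefore evaluate, with error $O(s)$, any fixed expression formed by maxima and minima from affine functions with dyadic coefficients. Such expressions are dense in the continuous functions, by the lattice form of the Stone–Weierstrass theorem.

For vector output, put the three components of $4H$ on their axes and average them with the hub. ∎

We next describe the motion. The set

$$D=\{n:\ \|n\|=1,\ \ n_1,n_2\ge-1/\sqrt3\}$$

is the complement of two overlapping open caps, so it is a closed topological disk. Fix distinct points $w^1=e_1$, $w^2=\nu$, $w^3,w^4,w^5$ in $D$. For each $\pi\in S_5$, fix a motion in $D$ without collisions that takes each $w^i$ to $w^{\pi(i)}$. Choose $0<\alpha\le1/10$ so that the five points always remain at angular distance at least $10\alpha$.

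Given five *centers* in $D$ with this separation, surround each by an equilateral spherical triangle of angular circumradius $\alpha$. A *pattern* is a list $q_1,\ldots,q_{30}$ that includes the fifteen vertices, and in which every point lies on a segment from the origin to one of these vertices. Fix a pattern $q^0$ with centers $w^i$ whose last fifteen points are zero.

For each $\pi$ there is a loop $\Gamma_\pi$ of patterns, based at $q^0$, along which the centers undergo $\pi$:

1. Push the last fifteen points out radially to the vertices, and then retract the first fifteen to zero.
2. Carry the triangles along the chosen motion, and rotate them to match the original triangles.
3. Push the first fifteen points out again, and then retract the last fifteen.

Suppose that a Boolean circuit computes $\pi_i\in S_5$ from $i$, for $1\le i\le2^L$. Let $\Gamma(A)$, $0\le A\le1$, traverse the loops $\Gamma_{\pi_i}$ in order, each on an interval of length $2^{-L}$. Let $w(A)$ be the continuously moving center with $w(0)=e_1$.

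The *clock* is the gate with inputs $a_1^+,a_3^+,a_3^-$. Its ideal position is $\frac12(1-\theta^2)e_1$ for every $\theta\in[0,1]$. We write $\xi=\xi(x)$ for its actual first coordinate.

We extract the index $i$ from $\xi$ by the familiar device of iterating a tent map. Errors grow exponentially under this iteration, so we define $A$ from the values actually computed.

**Lemma 4.2** *Fix $0<\eta\le1/20$, fix a sufficiently small $s$, and put $\rho=s^3$. From the circuit one can construct in polynomial time a sequence of gates, including thirty* sites *$c_j$, with the following properties for small $\sigma$.*

*In every accurate configuration, $\|c_j\|\le2s^2$. On the accurate configurations with $\xi\le4s$ there is a continuous function $A(x)\in[0,1]$, independent of $\lambda$ and $y$, such that*

$$\|c_j+\rho\,\Gamma(A)_j\|\le2\eta\rho,\qquad A=0\ \text{ if }\xi\ge2s,\qquad A=1\ \text{ if }\xi\le s.$$

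*Proof.* We use finitely many types of gadget from Lemma 4.1, so $s$ does not depend on the circuit. Assume that $\xi\le4s$, which implies $\theta\ge1/2$. The value of an atom is its first coordinate divided by $s$. Each scalar gadget has its output within $o(1)$ of the first axis, and it computes its function of the actual input values with error at most $2\eta$. All scalar functions below take values in $[0,1]$, so the inputs stay in range.

Let $T$ be continuous, equal to 0 outside $(0.1,0.9)$ and to 1 on $[0.4,0.6]$. Let $J$ be 0 below $0.1$, 1 above $0.9$, and linear in between. Compute $t_0$ as $2-\xi/s$ truncated to $[0,1]$, and compute $t_{k+1}$ as $T(t_k)$ for $k<L$. From the actual values define

$$A_L=J(t_L),\qquad A_k=\begin{cases}A_{k+1}/2,&t_k\le1/2,\\1-A_{k+1}/2,&t_k>1/2,\end{cases}\qquad A=A_0.$$

Downward induction shows that $A_k=0$ if $t_k\le0.1$ and $A_k=1$ if $t_k\ge0.9$, because in both cases $t_{k+1}\le0.1$. If $t_k\in[0.4,0.6]$, then $A_{k+1}=1$ and the two formulas agree. Hence $A$ is continuous and has the stated end values.

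If $0<A_L<1$, then no $t_k$ with $k<L$ lies in $[0.4,0.6]$. A gadget can then extract the bit that records whether $t_k>1/2$. These bits determine $i$, and they determine which of $2^LA=i-1+A_L$ and $2^LA=i-A_L$ holds.

Gadgets for $1-J(t)J(t')$ simulate NAND gates without accumulating error. We use them to compute an indicator $\chi_\Omega$ for each of the 240 loops $\Omega$ given by the $\Gamma_\pi$ and their reversals, selecting $\Gamma_{\pi_i}$ with the correct orientation. Then

$$\Gamma(A)=q^0+\sum_\Omega J(\chi_\Omega)\big(\Omega(J(t_L))-q^0\big).$$

This identity also holds when $A_L\in\{0,1\}$, whatever the indicators are. In that case $2^LA$ is an integer and both sides equal $q^0$.

Apply Lemma 4.1 to the negative of each of the thirty components on the right. Contract each output by the factor $s^2$, using midpoints with the hub. This gives the sites. The bound $\|c_j\|\le2s^2$ holds for all $\xi$, since the atom being contracted has norm at most $1+o(1)$. ∎

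## 5 Four Lower Bounds

We can now state the main result.

**Theorem 5.1** *There are a constant $\varepsilon_0>0$ and a polynomial-time algorithm with the following property. Given a closed quantified Boolean formula $\Psi$, the algorithm produces a problem (1.1) with rational data and exactly four lower bounds, together with a solution. For every run with $\lambda_0\ge1$ and all steps $\lambda_{k-1}-\lambda_k\le2^{-m^4}$:*

*(i) if $\Psi$ is true, then $x^p$ solves (1.1);*

*(ii) if $\Psi$ is false, then none of $x^0,\ldots,x^p$ is $\varepsilon_0$-optimal.*

We use the following form of the theorem of Barrington [1] and Cai and Furst [3]. From $\Psi$ one can construct in polynomial time a circuit $i\mapsto\pi_i\in S_5$, $1\le i\le2^L$, such that $\pi_{2^L}\circ\cdots\circ\pi_1$ is the identity if $\Psi$ is true and the cycle $(1\,2\,3\,4\,5)$ otherwise. It is obtained by applying Barrington's commutator construction to the evaluation tree of $\neg\Psi$. Thus $w(1)=e_1$ if $\Psi$ is true, and $w(1)=\nu$ if $\Psi$ is false.

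We choose positive constants $\beta,\eta,s,\gamma$ in this order, each sufficiently small in terms of $\alpha$ and its predecessors. None depends on $\Psi$. We put $\rho=s^3$ and $\varepsilon_0=\gamma$. In particular, $\beta\le\alpha$, $\rho\le\beta/4$, and $\gamma\le\beta\rho$.

The network contains the gates of Lemma 4.2 and a *guide* $c_0$, which is the midpoint of the clock and $a_1^+$. We add idle gates if necessary to make $N$ large. Level $N$ ties $y$ to the thirty sites with offset 0, and to the guide with offset $(1+3s)/2$. We take $K=N^2$. The spring has length 3 and $K'=2N^{10}$ links, so $N^{10}\le m=O(N^{10})$. The assumptions of Section 3 hold for $0<\lambda\le N^{-10}$.

Finally, we add a *cage* of 21 single cables. Irrational lengths are rounded up by less than $\gamma$.

| Pairs | Length |
|---|---|
| the hub and each frame atom | $1+\gamma$ |
| ends of different frame bars | $\sqrt2+\gamma$ |
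| $y$ and $a_1^+$; $y$ and $a_2^+$ | $1+\rho(1/\sqrt3+\beta)$ |
| $y$ and $a_3^+$ | $1+\rho(1/\sqrt3-10\beta)$ |

The only lower bounds are the four bars. A solution is given by $a_i^\pm=\pm e_i$ and $y=\rho e_1$, with every gate at the origin and every rope straight and evenly spaced. We write $F=G+M+P$ for the transformed function, where $P$ is the energy of the cage.

We first examine the spring. The Laplacian of the penalty for a cable of length 3 is zero inside the ball of radius 3 and at least $8/9$ outside it. Evaluating the Laplacian of the transform at the origin and using Lemma 2.1 gives, for all $r$,

$$\frac{d}{d(r^2)}\,K'C_3(r,K'\lambda)\ge\frac4{27}K'\,\Pr\big(K'\lambda\|Z\|>3\big). \tag{5.1}$$

The corresponding derivative for a frame bar is at least $-1/2$. For $\lambda\ge1/K'$, the spring and the third bar together therefore form an increasing term. In this range $\theta=0$, and by Theorem 2.3 every local minimizer of $F$ is global. For $\lambda\le1/K'^2$, Lemma 3.1 shows that the spring has energy $o(1)$ when $r\le2$, so $\theta=1-o(1)$.

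Let $k_0$ be the first index with $\lambda_k\le N^{-10}$. Let $k_1$ be the first index with

$$\theta(\lambda_k)\ge\theta_*=1-11\beta\rho.$$

The bound on the steps gives $\lambda_{k_0}\ge1/K'$, $k_0<k_1$, and $\lambda_{k_1}\ge1/(2K'^2)$.

Between these indices the pointer will follow the center $w(A)$. For an accurate configuration put $n=y/\|y\|$, and extend $A$ by zero where $\xi>4s$. Let $\varphi$ be the angle between $n$ and $w(A)$. This angle is continuous in $x$, because the sign of $e_3$ can be ambiguous only where $w(A)=e_1$. Put

$$v=\max\Big\{\frac{1-\theta^2}4-\frac{3s}2-\rho,\ \ 2\rho\cos\frac\alpha2\Big\}.$$

The next lemma shows that $R_N$ has a well around $w(A)$, with bottom close to $v$.

**Lemma 5.2** *There are $\mu,\mu'>0$, depending only on $\alpha$ and $\beta$, such that accurate configurations have the following properties.*

*(a) If $\varphi=\beta/4$, then $R_N\ge v+3\mu\rho$. When $\xi\ge4s$, this holds for all $\varphi\ge\beta/4$.*

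*(b) If $\varphi\le\mu/2$, then $R_N\le v+\mu\rho$.*

*(c) If $\mu/2\le\varphi\le\beta/4$, then turning the pointer toward $w(A)$ at unit angular speed decreases, at rate at least $\mu'\rho$, every reach of level $N$ that is within $\mu'\rho$ of $R_N$.*

*Proof.* The rope to the guide has reach

$$(\xi-3s)/2-\rho n_1+O(\rho^2)+o(1).$$

If $\xi\ge4s$, this exceeds $s/3$, while the sites have reach at most $3s^2$ and can be ignored. If $\xi\le2s$, it is negative and the guide can be ignored. Thus the guide matters only when $w(A)=e_1$, in which case $n_1=\cos\varphi$. The sites matter only when Lemma 4.2 locates them, and their reaches are then $\rho(\|n+q_j\|+O(\eta))$, where $q=\Gamma(A)$.

At $\varphi=0$, the maximum of $\|n+q_j\|$ is $2\cos(\alpha/2)$. For $0<\varphi\le\alpha/4$, it is attained only at those vertices of the triangle around $w(A)$ that are nearest to $n$. Indeed, the other triangles are farther away, and $\|n+tq_j\|$ is convex in $t$ with value 1 at $t=0$. For a nearest vertex,

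$$n^Tq_j=\cos\varphi\cos\alpha+\kappa\sin\varphi\sin\alpha,$$

where $\kappa\ge1/2$ is constant along the geodesic from $w(A)$ to $n$. The derivative in $\varphi$ is positive, since $\tan\varphi<\frac12\tan\alpha$.

Patterns with a distinguished center form a compact set. We can therefore choose $\mu$ so that both $\max_j\|n+q_j\|$ and $-\cos\varphi$ increase by at least $4\mu$ from $\varphi=0$ to $\varphi=\beta/4$. This gives (a). Both functions are 1-Lipschitz in $\varphi$, which gives (b).

On $\mu/2\le\varphi\le\beta/4$, compactness gives a uniform positive lower bound for the derivatives of all nearly maximal terms. This gives (c). In each case the errors in values and derivatives, divided by $\rho$, are $O(\eta+\rho)+o(1)$, and they are absorbed by the choice of $\eta$, $s$, and $N$. ∎

We now show that the run stays in this well. The induction restores the same inequality at each step, so the $o(1)$ errors do not accumulate.

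**Lemma 5.3** *For $k_0\le k\le k_1$, the iterate $x^k$ satisfies $\varphi<\beta/4$ and, with $\lambda=\lambda_k$,*

$$F(x^k)-\min G\le\Lambda(100N-v-2\mu\rho). \tag{5.2}$$

*The paths joining these iterates consist of accurate configurations with $\varphi<\beta/4$. Moreover, $\theta(\lambda_{k_1})=\theta_*+o(1)$.*

*Proof.* We first show that the cage is negligible at accurate configurations with $\varphi\le\beta/4$ and $\theta\le\theta_*+o(1)$. The cables not attached to $y$ have slack at least $\gamma-o(1)$. Since $w(A)\in D$,

$$\|y-a_i^+\|\le1+\rho(1/\sqrt3+\beta/4)+\rho^2+o(1),\qquad i=1,2.$$

If $\xi\ge s$, then $\|y-a_3^+\|\le\theta+\rho+o(1)\le1-s/2$. If $\xi\le s$, then $w(A)\in\{e_1,\nu\}$, and

$$\|y-a_3^+\|\le\theta_*+\rho(1/\sqrt3+\beta/4)+\rho^2+o(1).$$

Every cage cable thus has slack bounded below by a positive constant. Its smoothing parameter is $\lambda=\sigma/N^2$, so Lemma 3.1 gives

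$$P+\|\nabla P\|\le\Lambda(200N). \tag{5.3}$$

Take a minimizer of $G$ and turn its pointer to $w(A)$. By (5.3) and Lemma 5.2(b), the resulting configuration satisfies (5.2). Hence every global minimizer of $F$ satisfies (5.2) when $\theta\le\theta_*+o(1)$.

This applies to $x^{k_0}$. Since $G-\min G$, $M$, and $P$ are nonnegative, (5.2) implies accuracy and $R_N\le v+2\mu\rho+o(1)$. Here $\theta=0$, so Lemma 5.2(a) gives $\varphi<\beta/4$.

Assume the claim for $k-1$. In the present range $\Lambda(200N)\ge\exp(-O(N^{38}))$, while the step is at most $2^{-N^{40}}$. On bounded configurations, $F$ and $G$ are Lipschitz in $\lambda$ with constants polynomial in $N$. The step therefore changes $F(x^{k-1})$ and $\min G$ by less than $\Lambda(200N)$. The change in $\sigma$ amounts to an $o(1)$ change in the argument of $\Lambda$.

Thus $x^{k-1}$ is also accurate for $\lambda_k$, and Lemma 3.2 gives $\theta(\lambda_k)=\theta(\lambda_{k-1})+o(1)$. In particular $\theta(\lambda_k)\le\theta_*+o(1)$, which for $k=k_1$ is the last assertion. Along the descent path,

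$$F-\min G\le\Lambda\big(100N-v-2\mu\rho-o(1)\big).$$

The path is therefore accurate and has $R_N\le v+2\mu\rho+o(1)$. By Lemma 5.2(a), it cannot reach $\varphi=\beta/4$.

It remains to prove (5.2) at the endpoint $x=x^k$. If $\varphi\ge\mu/2$, then turning the pointer toward $w(A)$ gives $F$ a negative derivative. Indeed, by Lemmas 5.2(c) and 3.1, the rope of largest reach outweighs all ropes that are being extended, and by (5.3) it outweighs the cage. Hence $\varphi<\mu/2$, and Lemma 5.2(b) gives

$$M+P+\|\nabla(M+P)\|\le\Lambda\big(100N-v-\mu\rho-o(1)\big). \tag{5.4}$$

Suppose that $\xi\le4s$. Apply Lemma 2.2 to $G$ without the pointer term, taking for $x^*$ a minimizer of $G$. Carry the pointer along with the hub, keeping its direction at $x(0)$ and interpolating its squared length linearly. We obtain a curve, starting at a copy of $x$, with

$$G(x(t))\le G(x)-t\,\big(G(x)-\min G\big).$$

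Both configurations are bounded and $W=2\,\mathrm{diag}(1,1,\theta)+o(1)$ with $\theta\ge1/2$, so each atom has initial speed $O(1)$. The function $M+P$ involves a bounded number of atoms. Stationarity of $F$ therefore gives $G(x)-\min G=O(\|\nabla(M+P)\|)$, and (5.2) follows from (5.4).

Suppose instead that $\xi>4s$. The guide pulls $y$ in the direction $e_1+O(\rho)$, with a force exponentially larger than those of the sites and the cage. Since $\varphi$ is small, the pointer is in tension: its term has positive derivative with respect to its squared length.

Replace this term by its minimum value to the left of its minimizer. The new function is at most $F$, agrees with $F$ near $x$, and has three exceptional pairs. By Theorem 2.3, $x$ is a global minimizer of the new function, and hence of $F$. Again (5.2) follows. ∎

After index $k_1$ the cage determines the outcome. The constants implied by $O(\cdot)$ in the rest of the proof are absolute.

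**Lemma 5.4** *If the bars and the cage hold with relative error $\varepsilon$, where $\gamma\le\varepsilon\le\rho$, then $a_i^\pm=\pm e_i+O(\sqrt\varepsilon)$, and*

$$n_1,n_2\ge-\frac1{\sqrt3}-\beta-E,\qquad n_3\ge-\frac1{\sqrt3}+10\beta-E,\qquad E=O\big(\varepsilon/\rho+\sqrt\varepsilon\big).$$

*Proof.* The cables at the hub and the frame bars give $\|a_i^\pm\|=1+O(\varepsilon)$, and they place the frame midpoints within $O(\sqrt\varepsilon)$ of the hub. By (3.4), the frame bars are perpendicular up to $O(\varepsilon)$. This proves the first assertion. Projection onto the direction of $a_i^+$ gives

$$\|y-a_i^+\|\ge1-\rho n_i-O(\varepsilon+\rho\sqrt\varepsilon).$$

Comparing this with the lengths of the three cables at $y$ proves the rest. ∎

*Proof of Theorem 5.1.* We first bound the energy at $k_1$. Let $\Phi(r)=K'C_3(r,K'\lambda_{k_1})$ be the energy of the spring. At $r=2\theta$ the spring balances the third bar, so $d\Phi/d(r^2)\le1/2$ and $\Phi'(2\theta)\le2$. By (5.1), $K'\lambda_{k_1}=o(1)$.

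For each fixed small $h>0$, Lemma 3.1 applied to $C_3$ now gives $\Phi(2\theta-h)\le\Phi(2\theta)/2$ for large $N$. Convexity then gives $\Phi(2\theta)\le4h$. Thus $\Phi(2\theta)=o(1)$, and

$$\langle f\rangle_{\lambda_{k_1}}(x^{k_1})=(1-\theta_*^2)^2+o(1)\le(22\beta\rho)^2+o(1).$$

By (3.1), the function $\langle f\rangle_\lambda+6\lambda^2\sum\delta^{-2}$ is nondecreasing in $\lambda$, where the sum is over the four bars. The descent property therefore gives $f\le(23\beta\rho)^2$ on all later paths.

Lemma 5.4 applies along these paths with $\varepsilon=23\beta\rho$. The frame coordinates are continuous there, and

$$n_i\ge-1/\sqrt3-O(\beta),\qquad i=1,2,3. \tag{5.5}$$

For small $\beta$, (3.5) and compactness exclude $\|n-\nu\|\in[1/10,1]$. At $k_1$ we have $\xi\le s$, so $n$ is within $\beta/4$ of $w(1)$. For the rest of the run, therefore, $\|n-\nu\|>1$ if $\Psi$ is true, and $\|n-\nu\|<1/10$ if $\Psi$ is false.

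Suppose that $\Psi$ is true, and consider the stationary point $x^p$ of $f$. With the frame, hub, and tip fixed, $f$ is convex in the other gates. All ropes are slack when these gates are placed at the hub. Hence the ropes have zero energy at $x^p$ and exert no force.

If the pointer were too short, equilibrium at $y$ would make $n$ a nonnegative combination of the vectors $y-a_i^+=-e_i+O(\beta)$. Then $n_i\le O(\beta)$ for all $i$. Together with (5.5) and $\|n\|=1$, this gives $n=\nu+O(\beta)$, a contradiction.

Deleting the pointer's lower bound thus changes neither $f(x^p)$ nor $\nabla f(x^p)$. Three lower bounds remain, and their vectors are independent. Lemma 2.2 gives $f(x^p)=0$, which proves (i).

Suppose that $\Psi$ is false. If an iterate after $k_1$ were $\gamma$-optimal, Lemma 5.4 would hold with $E\le\beta$. The coordinates of $n$ are negative, so

$$1=\|n\|^2\le2\Big(\frac1{\sqrt3}+2\beta\Big)^2+\Big(\frac1{\sqrt3}-9\beta\Big)^2=1-\frac{10\beta}{\sqrt3}+89\beta^2<1,$$

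which is impossible. For $k_0\le k\le k_1$, the third frame bar has length at most $2\theta_*+o(1)<2(1-\gamma)$.

For $k<k_0$, the iterate is a global minimizer, and we compare it with the configuration in which all atoms coincide. Relative to that configuration, no cable or rope has lower energy, and each bar's term is lower by at most 1. By (5.1), the third bar has squared length $O(1/K')$. This proves (ii). ∎

Truth of quantified Boolean formulas is PSPACE-complete, so it is PSPACE-hard to distinguish the two outcomes in Theorem 5.1. Any one false formula gives an unconditional example of failure from every starting point. The construction also bounds the length of the continuation path from below.

**Corollary 5.5** *There are a constant $c>0$ and solvable problems with four lower bounds and arbitrarily large $m$ such that, along the paths of every run with $\lambda_0\ge1$ and steps at most $2^{-m^4}$, one interatomic distance has total variation at least $2^{cm^{1/10}}$.*

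*Proof.* Take $\pi_i=(1\,2)$ for all $i$. Then $N=O(L)$, $m=O(L^{10})$, and $w(1)=e_1$, so Lemma 5.3 applies. Along the run, $A$ passes continuously from 0 to 1. At successive multiples of $2^{-L}$ the center $w(A)$ alternates between $e_1$ and $\nu$. Since $\varphi<\beta/4$, the distance $\|y-a_1^+\|$ changes by at least $\rho$ each time. Its total variation is at least $\rho\,2^L$. ∎

## References

[1] D. A. Barrington, *Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹*, J. Comput. System Sci., 38 (1989), pp. 150–164.

[2] S. Burer and R. D. C. Monteiro, *A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization*, Math. Programming, 95 (2003), pp. 329–357.

[3] J.-Y. Cai and M. Furst, *PSPACE survives constant-width bottlenecks*, Internat. J. Found. Comput. Sci., 2 (1991), pp. 67–76.

[4] R. Connelly, *Rigidity and energy*, Invent. Math., 66 (1982), pp. 11–33.

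[5] C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal, *Sensor network localization has a benign landscape after low-dimensional relaxation*, arXiv:2507.15662, 2025.

[6] H. Edelsbrunner, B. T. Fasy, and G. Rote, *Add isotropic Gaussian kernels at own risk: More and more resilient modes in higher dimensions*, Discrete Comput. Geom., 49 (2013), pp. 797–822.

[7] P. W. Goldberg, C. H. Papadimitriou, and R. Savani, *The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions*, ACM Trans. Econ. Comput., 1 (2013); arXiv:1006.5352.

[8] E. Hazan, K. Y. Levy, and S. Shalev-Shwartz, *On graduated optimization for stochastic non-convex problems*, in Proc. 33rd International Conference on Machine Learning, 2016.

[9] J. Hopcroft, D. Joseph, and S. Whitesides, *Movement problems for 2-dimensional linkages*, SIAM J. Comput., 13 (1984), pp. 610–629.

[10] M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre, *Low-rank optimization on the cone of positive semidefinite matrices*, SIAM J. Optim., 20 (2010), pp. 2327–2351.

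[11] M. Kupperschmitt and L. Liberti, *On Saxe's theorems about the complexity of the distance geometry problem*, arXiv:2602.00001, 2026.

[12] L. M. Lifshitz and S. M. Pizer, *A multiresolution hierarchical approach to image segmentation based on intensity extrema*, IEEE Trans. Pattern Anal. Mach. Intell., 12 (1990), pp. 529–540.

[13] H. Mobahi and J. W. Fisher III, *A theoretical analysis of optimization by Gaussian continuation*, in Proc. 29th AAAI Conference on Artificial Intelligence, 2015.

[14] J. J. Moré and Z. Wu, *ε-optimal solutions to distance geometry problems via global continuation*, Preprint MCS-P520-0595, Argonne National Laboratory, 1995.

[15] ——, *Global continuation for distance geometry problems*, SIAM J. Optim., 7 (1997), pp. 814–836.

[16] J. B. Saxe, *Embeddability of weighted graphs in k-space is strongly NP-hard*, in Proc. 17th Allerton Conference in Communications, Control and Computing, 1979, pp. 480–489.

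[17] M. Song, D. Gonçalves, W. L. Jung, C. Lavor, A. Mucherino, and H. Wolkowicz, *On the local and global minimizers of the smooth stress function in Euclidean distance matrix problems*, Linear Algebra Appl., 727 (2025), pp. 234–267.

[18] L. Yan and H. Zhao, *One extra dimension suffices for the complete-graph squared-stress*, arXiv:2610.06531, 2026.
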